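# On the Most Damaging Edge Perturbations of Graph Convolutional Neural Networks: A Knapsack Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) are often run on graphs that an adversary can edit. A recent distribution-aware framework measures the damage of an edit by the expected change in the embeddings. It leaves open how much damage $m$ edge flips can do, which flips do it, and whether they can be found efficiently. We answer these questions for arbitrary graphs and signal distributions.

For an $L$-layer GCN, the answer is a knapsack problem in which each vertex is worth its signal energy and costs its degree. Up to a constant, the knapsack value at capacity $mL$ bounds the damage of every attack. Conversely, once $m$ exceeds a constant multiple of the maximum degree, a sorting algorithm attains a constant fraction of the value at capacity $m$. This holds for every network that keeps a constant fraction of the energy of an isolated vertex. The factor $L$ between the two bounds disappears on graphs without bottlenecks. On general graphs, no polynomial-time attack or certificate achieves a better order in $L$, assuming the Small-Set Expansion Hypothesis. We also determine the optimal attack, up to constants, for the adjacency matrix, the Laplacian, and every polynomial in the normalized adjacency matrix.

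## 1 Introduction

A graph convolutional network computes node embeddings by alternating a graph filter with a map applied to the features of each node [2, 3]. At test time, some edges may have been inserted or removed by an opponent. Stability theory asks how far the embeddings can then move.

Zhang, Kenlay, Zhang, Cucuringu and Dong [1] proposed to average this movement over the distribution of the signals. For a filter perturbation $E_g$ and a second-moment matrix $K$, the expected squared change is $\langle K,E_g^TE_g\rangle$. They posed the problem of maximizing the expected change over $m$ edge flips and treated it with a gradient heuristic. They also described qualitatively which perturbations harm two particular filters.

The value of this maximum, the shape of the maximizers and the complexity of finding them remained unknown. The gap is widest for multilayer networks. There the bound of [1] contains the term $\|E_g\|^2\operatorname{tr}K$. On a bounded-degree graph with standardized features, this term is proportional to the number of vertices after a single flip.

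In this paper, we show that for GCNs the maximum $\mathrm{OPT}(m)$ is governed by $\nu(b)$, the largest signal energy that fits in a set of vertices of total degree $b$. With Lipschitz constants normalized to one, and under the conditions of Theorem 2,
$$c\,\nu(m)\ \le\ \mathrm{OPT}(m)\ \le\ 4\,\nu\big(2m(L+1)\big).$$
Our contributions are as follows.

*The value of the optimal attack (Section 3).* We prove this two-sided bound for nonlinear networks of any depth and width. For graph filters, we determine the optimum up to constant factors.

*A structural interpretation (Section 4).* We identify a near-optimal attack for each family of filters. We also show that depth can amplify an attack only if the clean graph mixes slowly.

*An optimal approximation ratio (Section 5).* We give a near-linear-time attack with ratio $O(L)$. Under the Small-Set Expansion Hypothesis, this order is optimal for every fixed nonzero bias-free ReLU network.

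**Related work.** Classical stability bounds concern a given perturbation and scale with the norm of the whole signal [4, 5]. Recent work shows that structural bounds can be weaker than trivial ones [6]. Instance-wise certificates are computed by solving optimization problems [7, 8]. Optimal attacks are known against the Bayes classifier of a contextual block model [9], and for a linearized feature attack [10]. The fragility of low-degree vertices has been observed empirically [11]. We know of no earlier approximation guarantee for attacking a multilayer GCN under a global budget of edge flips.

Our proofs use several known ideas. Comparing two random walks through their common part goes back, in this context, to the stability analysis of PageRank [12]. For linear propagation, upper bounds linear in the number of hops appear in work on graph unlearning [13]. Section 4 uses the truncation argument behind the spectral profile [14] and the over-smoothing argument of [15]. The hardness assumption is from [16].

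## 2 Preliminaries and problem formulation

### 2.1 Notation and definitions

**Graphs.** Let $\mathcal G$ be a simple graph on $n\ge2$ vertices, with adjacency matrix $A$ and Laplacian $\mathcal L$. Put
$$\tilde A=A+I,\qquad d_u=1+\deg u,\qquad D=\operatorname{diag}(d_u),\qquad S=D^{-1/2}\tilde AD^{-1/2}.$$
We write $\Delta=\max_ud_u$ and $\operatorname{vol}U=\sum_{u\in U}d_u$, and $\operatorname{vol}\mathcal G$ for the volume of the whole vertex set. A perturbation $\mathcal P$ is a set of vertex pairs whose adjacency is flipped. A subscript $p$ refers to the perturbed graph, whose degrees are $d'_u$. The all-ones matrix is $J$.

**Graph signals.** The input is a random matrix $X$ with one row $X_u$ per vertex and with finite second moments. Let $K=\mathbb E[XX^T]$. We call $K_{uu}=\mathbb E\|X_u\|^2$ the *energy* of $u$. The columns need not be independent. When they are i.i.d., our $K$ is that of [1] multiplied by the number of columns.

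**Networks.** An $L$-layer GCN computes
$$X^{(0)}=X,\qquad X^{(l)}=\Psi_l\big(SX^{(l-1)}\big),$$
where $\Psi_l$ acts on each row. The usual choice is $\Psi_l(a)=\sigma(a\Theta^{(l)})$ [2], and identity maps give SGC [3]. The maps may be random, provided they are independent of each other and of $X$. The same maps are used on both graphs. A network is *homogeneous* if $\Psi_l(ta)=t\Psi_l(a)$ for all $t\ge0$, as is the case for ReLU without biases.

### 2.2 Problem formulation

**Definition 1.** The *damage* of a perturbation is
$$F(\mathcal P)=\mathbb E\|X^{(L)}-X_p^{(L)}\|_F^2$$
for a network, and $F(\mathcal P)=\mathbb E\|E_gX\|_F^2$ for a filter whose matrix changes by $E_g$. For an integer $m\ge1$, let
$$\mathrm{OPT}(m)=\max_{|\mathcal P|\le m}F(\mathcal P).$$

**Definition 2.** The *knapsack value* at capacity $b$ is
$$\nu(b)=\max\Big\{\sum_us_uK_{uu}\ :\ s\in[0,1]^n,\ \sum_us_ud_u\le b\Big\}.$$

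The maximum is attained by taking vertices in decreasing order of $K_{uu}/d_u$. The function $\nu$ is nondecreasing. Rescaling $s$, or taking $s$ constant, gives
$$\nu(tb)\le t\,\nu(b)\quad(t\ge1),\qquad \nu(b)\ge\min\{1,\,b/\operatorname{vol}\mathcal G\}\operatorname{tr}K. \tag{1}$$

**Remark 1.** Deterministic signals are included, with $K=XX^T$. The results therefore also apply to an attacker who sees the realized features.

## 3 Analyzing Optimal Perturbations of Graph Filters and GCNs

We treat linear filters first and multilayer networks second. Proofs of the theorems are in Appendix A.

### 3.1 Graph Filters

**Theorem 1 (Optimal perturbation of graph filters).** The following hold for every graph and every $K$.

(a) For the filter $A$ and $m\le\binom n2$,
$$\frac{\beta}{48}\le\mathrm{OPT}(m)\le8\beta,\qquad \beta=\max_{1\le|T|\le m}\min\Big\{\frac m{|T|},\,n\Big\}\,\mathbf 1_T^TK\mathbf 1_T .$$

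(b) Let $\omega_1\ge\dots\ge\omega_n$ be the diagonal entries of $(I-J/n)K(I-J/n)$, and let $b=\min\{m,n-1\}$. For the filter $\mathcal L$ and $m\le\binom n2$,
$$\frac{\alpha}{32}\le\mathrm{OPT}(m)\le16\alpha,\qquad \alpha=b^2\sum_{i\le\lfloor m/b\rfloor}\omega_i .$$

(c) Let $g$ be a nonconstant polynomial and $k=\deg g+2$. There are constants $c_g,C_g>0$, depending only on $g$, such that for the filter $g(S)$,
$$c_g\,\nu(m)\le\mathrm{OPT}(m)\le C_g\,\nu(m)$$
whenever $n\ge k$ and $m\ge\binom k2\Delta$.

For $m\le n$, the number $\beta/m$ is within a factor $2(1+\ln m)$ of the largest $m$-sparse eigenvalue of $K$ (Appendix A.3). Up to a logarithmic factor, attacking the adjacency filter is thus the sparse PCA problem [17]. Part (c) gives a single answer for all normalized polynomial filters, whether low-pass or high-pass.

### 3.2 Multilayer GCNs

We assume that for all layers $l$ and all $a,a'$,
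$$\mathbb E\|\Psi_l(a)-\Psi_l(a')\|^2\le\|a-a'\|^2, \tag{A1}$$
$$\Psi_l(0)=0. \tag{A2}$$
Assumption (A1) is a normalization. Suppose $\Psi_l$ is $c_l$-Lipschitz, and put $C_l=c_1\cdots c_l$. The maps $a\mapsto\Psi_l(C_{l-1}a)/C_l$ satisfy (A1) and compute the original output divided by $C_L$. For a $C_\sigma$-Lipschitz activation, our bounds are therefore multiplied by $C_\sigma^{2L}\prod_l\|\Theta^{(l)}\|^2$, the model factor of [1].

On an isolated vertex, the network computes $\phi=\Psi_L\circ\dots\circ\Psi_1$. We say that it has *gain* $\gamma\in(0,1]$ if
$$\mathbb E\|\phi(X_u)\|^2\ge\gamma K_{uu}\quad\text{for every }u .$$

SGC has gain 1. So does a ReLU network with Gaussian weights, of any depth and width, as used in the experiments of [1]. To see this, let $\Psi_l(a)=\sqrt{2/w}\,\mathrm{ReLU}(a\Theta)$, where $\Theta$ is standard Gaussian with $w$ columns. We have $(s_+-t_+)^2+(s_--t_-)^2\le(s-t)^2$, with equality when $t=0$. Since $\Theta$ and $-\Theta$ have the same law, (A1) holds, with equality when $a'=0$.

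**Theorem 2 (Knapsack law).** Consider an $L$-layer GCN satisfying (A1) and (A2), on any graph and with any signal distribution.

(a) For every budget,
$$\mathrm{OPT}(m)\le4\,\nu\big(2m(L+1)\big)\le8(L+1)\,\nu(m).$$

(b) Suppose the network has gain $\gamma$, and that $n\ge C\gamma^{-3/2}$ and $m\ge C\gamma^{-3}\Delta$. Then Algorithm 1 in Section 5 flips at most $m$ pairs, and its expected damage is at least
$$c\,\gamma^4\,\nu(m).$$
Here $c,C>0$ are absolute constants. When $\gamma=1$, the conditions $n\ge3$ and $m\ge3\Delta$ suffice.

Markov's inequality turns part (a) into a certificate for all vertices jointly.

**Corollary 1.** Suppose $K_{uu}\le1$ for all $u$. Under any $m$ flips, the expected number of vertices whose embedding moves by at least $t$ is at most
$$\frac{8m(L+1)}{t^2\min_ud_u}.$$

This bound involves neither the size of the graph nor the size of a receptive field, which can be exponential in $L$.

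The multilayer bound stated in [1] is also linear in $L$. Its proof, however, applies the triangle inequality to squared norms. The filters $I$ and $(1-\varepsilon)I$ show that, for general filters, it needs a further factor of $L$. The linear dependence in Theorem 2 comes from a different argument, based on the positivity of $S$.

**Remark 2.** The budget threshold has the right order. Take the complete graph, $K=I$, one linear layer, and $m\le n/2=\Delta/2$. Suppose $e_u$ edges are deleted at $u$. Each surviving entry of $S$ changes by at most $2\max\{e_u,e_v\}/n^2$. Hence
$$F(\mathcal P)\le \frac{2m}{n^2}+\frac{8\sum_ue_u^2}{n^3}\le\frac{10m}{n^2},$$
whereas $\nu(m)=m/n$.

## 4 A Structural Interpretation

The damage of a given perturbation depends jointly on the topology and on the signal correlations [1]. At the optimum, and up to the factors stated in Section 3, most of this dependence disappears.

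| Model | The optimum depends on | A near-optimal attack |
|---|---|---|
| Adjacency filter | $K$, but not the graph | Stars whose leaves lie in one correlated set |
| Laplacian filter | Centered energies only | Stars at the most atypical vertices |
| $g(S)$ and GCNs | Energies and degrees only | Detach the vertices with most energy per degree |

In the first two rows, each star consists only of insertions or only of deletions. This confirms, up to constants, the intersecting patterns suggested in [1].

For GCNs, a factor $L$ separates the bounds of Theorem 2. The next theorem shows which graphs can realize it. Define the spectral profile
$$\Lambda(v)=\min\Big\{\frac{y^T(I-S)y}{\|y\|^2}\ :\ y\ge0,\ y\ne0,\ \operatorname{vol}(\operatorname{supp}y)\le v\Big\}\le1,$$
with $\Lambda(v)=1$ if no such $y$ exists. It is small when some set of volume at most $v$ traps the random walk. For a connected graph, let $\rho<1$ be the second largest absolute eigenvalue of $S$, and let $\tau=1/(1-\rho)$ be the relaxation time.

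**Theorem 3 (Depth amplifies attacks only under slow mixing).** Assume (A1) and (A2).

(a) If $\Lambda(2mL^2)>0$, then $\ \mathrm{OPT}(m)\le4\,\nu\big(58m/\Lambda(2mL^2)\big)$.

(b) If the graph is connected and the network is homogeneous, then at every depth $\ \mathrm{OPT}(m)\le320\,\nu(m\tau)$.

Both bounds involve only the clean graph. The attacker is free to disconnect it or to create new bottlenecks.

**Remark 3.** On graphs with bounded relaxation time and $m\ge3\Delta$, Theorems 2 and 3 give $\mathrm{OPT}(m)\asymp\nu(m)$ for SGC and for Gaussian ReLU networks, uniformly in depth and width. One randomized attack is then within a constant factor of optimal for all these models simultaneously.

## 5 Computational Study on Adversarial Edge Perturbation

**Methodology.** The attack uses only the graph and the diagonal of $K$. It takes as a parameter a rooted pattern graph $H$ on $k\ge3$ vertices, where $n\ge k$ and $m\ge\binom k2\Delta$. For networks of gain 1, $H$ is the path on three vertices, rooted at an end.

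**Algorithm 1.**

1. Sort the vertices by decreasing $K_{uu}/d_u$, and cut the list into consecutive groups of $k$.
2. Select the longest initial run of complete groups whose total volume is at most $2m/(k-1)$.
3. If a next group exists, pad it to size $k$ with arbitrary vertices. If it has more energy than the whole run, select it instead.
4. Let $U$ be the set of selected vertices, and toss a fair coin.
   - On heads, isolate every vertex of $U$.
   - On tails, isolate them and then wire each selected group as a copy of $H$, with its most energetic vertex as the root.

The running time is $O(n\log n+m)$. The two outcomes of the coin produce embeddings that are far from each other. At least one of them is therefore far from the clean embedding, which the algorithm never has to compute.

**Optimality.** For constant gain, Theorem 2 shows that Algorithm 1 has approximation ratio $O(L)$. One might expect that access to the weights and the correlations would permit a better ratio. We rule this out under the following standard hypothesis.

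**Small-Set Expansion Hypothesis [16].** For every $\eta>0$ there is $\delta>0$ such that the following problem is NP-hard. Given a symmetric nonnegative $N\times N$ matrix $B$ with unit row sums, distinguish between two cases.

- *Yes:* some set $T$ of $\delta N$ indices has $\mathbf 1_T^TB\mathbf 1_T\ge(1-\eta)\delta N$.
- *No:* every set $T$ of $\delta N$ indices has $\mathbf 1_T^TB\mathbf 1_T\le\eta\delta N$.

**Theorem 4 (The ratio $L$ is optimal).** Assume this hypothesis and $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $c>0$ with the following property. Fix $L\ge1/c$ and any homogeneous $L$-layer network with $0<\mathbb E\|\phi(a)\|^2<\infty$ for some $a$. Then no polynomial-time algorithm approximates $\mathrm{OPT}(m)$ within a factor $cL$, and none finds a perturbation within that factor of optimal. This holds even when $m\ge3\Delta$ and $X$ is deterministic of rank one.

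The proof also produces, unconditionally, SGC instances with $\mathrm{OPT}(m)\ge cL\,\nu(m)$. Together with Remark 3, this shows that both bounds of Theorem 2 are attained up to constants.

## 6 Conclusion

We have determined the largest expected embedding change under a budget of edge flips. The answer is accurate up to constants for the standard filters. For GCNs of constant gain and budgets above the degree threshold, it is accurate up to a factor $O(L)$, which is conditionally the best that any efficient method can guarantee.

The numerical constants have not been optimized, and we report no experiments. For a trained network, the lower bound depends on the gain, which may be small. Algorithm 1 is also conspicuous, because it detaches vertices. The corresponding problem with a limit on the flips at each vertex remains open.

## A Proofs

### A.1 Preliminary lemmas

Fix $\mathcal P$ with $|\mathcal P|\le m$. Inequalities between vectors or matrices are entrywise.

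Let $\psi=(\sqrt{d_u})_u$ and $\psi_p=(\sqrt{d'_u})_u$, so that $S\psi=\psi$ and $S_p\psi_p=\psi_p$. We have
$$\|\psi-\psi_p\|^2\le\sum_u|d_u-d'_u|\le2m. \tag{2}$$

Let $Q$ be the entrywise minimum of $S$ and $S_p$. It is symmetric and $0\le Q\le S$, so its eigenvalues lie in $[-1,1]$. Put
$$f=(I-Q^L)\psi,\qquad f_p=(I-Q^L)\psi_p,\qquad h_u=f_u/\psi_u .$$
One may read $h_u$ as the probability that a random walk from $u$ is interrupted by the perturbation within $L$ steps.

**Lemma 1.** We have $0\le f\le\psi$, and
$$\|f\|^2\le\psi^Tf\le2mL,\qquad f^T(I-S)f\le8m.$$
Likewise $\|f_p\|^2\le2mL$.

*Proof.* We first show that $\psi^T(I-Q)\psi\le2m$. The left side equals
$$\psi^T(S-Q)\psi=\sum_{u,v}\tilde A_{uv}\left(1-(\tilde A_p)_{uv}\sqrt{\frac{d_ud_v}{d'_ud'_v}}\right)_+ .$$
Each deleted edge contributes 2. Let $i_u$ be the number of edges inserted at $u$, so that $\ln(d'_u/d_u)\le i_u/d_u$. Since $1-x\le\ln(1/x)$, every other term is at most $\frac12\tilde A_{uv}(i_u/d_u+i_v/d_v)$. These bounds sum to at most $\sum_ui_u$, which is twice the number of insertions. This proves the claim.

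From $0\le Q^L\psi\le S^L\psi=\psi$ we get $0\le f\le\psi$, and hence $\|f\|^2\le\psi^Tf$. Since $1-t^L\le L(1-t)$ on $[-1,1]$, we have $\psi^Tf\le2mL$. Since $f\ge0$ and $S\ge Q$,
$$f^T(I-S)f\le f^T(I-Q)f=\psi^T(I-Q)(I-Q^L)^2\psi\le4\,\psi^T(I-Q)\psi\le8m.$$
Exchanging the two graphs gives the bound on $f_p$. ∎

For a random matrix $Y$, let $[Y]$ be the vector with entries $(\mathbb E\|Y_u\|^2)^{1/2}$. Put $r=[X]$, so that $r_u^2=K_{uu}$.

**Lemma 2.** For every $l$, we have $[X^{(l)}]\le S^lr$, $\ [X_p^{(l)}]\le S_p^lr$, and
$$[X^{(l)}-X_p^{(l)}]\le(S^l-Q^l)r+(S_p^l-Q^l)r .$$

*Proof.* Minkowski's inequality gives $[MY]\le M[Y]$ for every matrix $M\ge0$. If $\Psi_l$ is independent of $(Y,Y')$, then (A1) gives $[\Psi_l(Y)-\Psi_l(Y')]\le[Y-Y']$. With (A2), the first two bounds follow by induction.

For the third, write
$$SX^{(l)}-S_pX_p^{(l)}=Q\big(X^{(l)}-X_p^{(l)}\big)+(S-Q)X^{(l)}-(S_p-Q)X_p^{(l)} .$$
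The matrices $Q$, $S-Q$ and $S_p-Q$ are nonnegative. The induction closes because
$$Q(S^l-Q^l)+(S-Q)S^l=S^{l+1}-Q^{l+1},$$
and the same identity holds for $S_p$. ∎

**Lemma 3.** We have
$$F(\mathcal P)\le4\,\nu\big(\max\{\|f\|^2,\ \|f_p\|^2+2m\}\big)\le4\,\nu\big(2\|f\|^2+18m\big).$$

*Proof.* Let $M=S^L-Q^L$. It is symmetric and nonnegative, and $M\psi=f\le\psi$. From $2r_ur_v\le r_u^2\psi_v/\psi_u+r_v^2\psi_u/\psi_v$ we obtain
$$\|Mr\|^2=r^TM^2r\le\sum_us_uK_{uu},\qquad s_u=\frac{(M^2\psi)_u}{\psi_u}\in[0,1].$$
Moreover $\sum_us_ud_u=\psi^TM^2\psi=\|f\|^2$. Thus $s$ is feasible for the knapsack of capacity $\|f\|^2$, and $\|Mr\|^2\le\nu(\|f\|^2)$.

For $M_p=S_p^L-Q^L$, the same argument gives weights $s'\in[0,1]^n$ with $\sum_us'_ud'_u=\|f_p\|^2$. By (2), $\sum_us'_ud_u\le\|f_p\|^2+2m$. Hence $\|M_pr\|^2\le\nu(\|f_p\|^2+2m)$.

Lemma 2 gives $F(\mathcal P)\le(\|Mr\|+\|M_pr\|)^2$, which proves the first inequality. Finally, $\|f_p-f\|\le2\|\psi_p-\psi\|$, so $\|f_p\|^2\le2\|f\|^2+16m$. This proves the second. ∎

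**Lemma 4.** Algorithm 1 flips at most $m$ pairs, however the groups are wired, and
$$\sum_{u\in U}K_{uu}\ge\frac{\nu(m)}{k-1}.$$
If $Y_0$ and $Y_1$ are the outputs under the two outcomes of the coin, the expected damage is at least $\frac14\mathbb E\|Y_0-Y_1\|_F^2$.

*Proof.* Let $b=2m/(k-1)$. Any group has volume at most $k\Delta\le b$, so $\operatorname{vol}U\le b$. The number of flips is at most
$$\operatorname{vol}U-|U|+\tfrac{k-1}2|U|\le\tfrac{k-1}2\operatorname{vol}U\le m .$$

The initial run and the next group together either have volume greater than $b$ or contain every vertex. They therefore contain the support of the greedy optimizer for $\nu(b)$. The better of the two has energy at least $\nu(b)/2$, which is at least $\nu(m)/(k-1)$ by (1).

The last claim follows from $\|Y_0-Y_1\|_F^2\le2\|Y_0-Y\|_F^2+2\|Y_1-Y\|_F^2$, where $Y$ is the clean output. ∎

### A.2 Proof of Theorem 2

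Part (a) follows from Lemma 1, the first inequality of Lemma 3, and (1).

For part (b), let $S_H$ be the normalized matrix of the pattern and let $o$ be its root. Suppose that
$$(S_H^L\mathbf 1)_o\le\kappa<\sqrt\gamma\qquad\text{for all }L\ge1 .$$
Let $u$ be the root of a selected group. On heads, $u$ is isolated, so $[Y_0]_u\ge\sqrt\gamma\,r_u$. On tails, its group is a copy of $H$ on which $r\le r_u$, so Lemma 2 gives $[Y_1]_u\le\kappa r_u$. The roots carry at least a fraction $1/k$ of the energy of $U$. By Lemma 4, the expected damage is at least
$$\frac{(\sqrt\gamma-\kappa)^2}{4k(k-1)}\,\nu(m). \tag{3}$$
It remains to choose $H$.

*The case $\gamma=1$.* Take the path on three vertices, rooted at an end. On vectors that are symmetric in the two ends, $S_H$ has eigenvalues $1$ and $-1/6$. Projecting $\mathbf 1$ onto $(\sqrt2,\sqrt3,\sqrt2)$ gives
$$(S_H^L\mathbf 1)_o=\frac{4+\sqrt6}7+\frac{3-\sqrt6}7\Big(-\frac16\Big)^L<0.93 .$$
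With $k=3$, the bound (3) is at least $\nu(m)/5000$.

*General $\gamma$.* Let $a=\lceil4/\sqrt\gamma\rceil$. Join the root to $a-1$ vertices of a clique of size $a^3$, and let $W=D_H^{-1}\tilde A_H$ be the random walk matrix. Counting loops, the root has degree $a$ and every other vertex has degree at least $a^3$. Thus $W_{vo}\le1/a$ for all $v$, and so $(W^L)_{oo}\le1/a$. Therefore
$$(S_H^L\mathbf 1)_o=\sum_v(W^L)_{ov}\sqrt{d_o/d_v}\le\frac2a\le\frac{\sqrt\gamma}2 .$$
Since $k=a^3+1\le126\gamma^{-3/2}$, the claim follows from (3). ∎

### A.3 Proof of Theorem 1

Regard the rows of $X$ as vectors $x_u$ in a Hilbert space with $\langle x_u,x_v\rangle=K_{uv}$, and write $x(T)=\sum_{v\in T}x_v$. Let $e_u$ be the number of flips at $u$, so that $\sum_ue_u\le2m$.

**(a)** Every set $T$ with $|T|\le m$ satisfies $\|x(T)\|^2\le\beta(|T|/m+1/n)$. Row $u$ of $(A_p-A)X$ is $x(T_u^+)-x(T_u^-)$, where $T_u^+$ and $T_u^-$ are the gained and lost neighbors of $u$. Hence
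$$F(\mathcal P)\le\sum_u2\beta\Big(\frac{e_u}m+\frac2n\Big)\le8\beta .$$

For the lower bound, assume $\beta>0$ and let $T$ attain it. Put $a_v=\langle x_v,x(T)\rangle/\|x(T)\|$. Let $T'$ consist of the $\lceil|T|/2\rceil$ elements of $T$ with the largest $a_v$, so that $\sum_{v\in T'}a_v\ge\|x(T)\|/2$.

Choose $\min\{\lfloor m/|T|\rfloor,\lfloor n/2\rfloor\}$ centers outside $T'$. Their number is at least $\frac13\min\{m/|T|,n\}$. For each center $u$, either its neighbors in $T'$ or its non-neighbors in $T'$ have $a$-sum at least $\|x(T)\|/4$. Flip the pairs between $u$ and that set. This uses at most $m$ flips, and the row of each center has norm at least $\|x(T)\|/4$. Hence $F\ge\beta/48$.

We also verify the comparison with the $m$-sparse eigenvalue
$$\lambda_m=\max\{w^TKw:\|w\|=1,\ |\operatorname{supp}w|\le m\}.$$
For $m\le n$, we have $\beta/m=\max_{|T|\le m}\|x(T)\|^2/|T|\le\lambda_m$. Conversely, let $w$ have entries $w_1\ge\dots\ge w_m\ge0$ and be zero elsewhere. Decomposing $w$ into its level sets gives
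$$\Big\|\sum_iw_ix_i\Big\|\le\sqrt{\frac\beta m}\sum_iw_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{\frac\beta m(1+\ln m)}\;\|w\| .$$
Splitting a signed vector into its positive and negative parts yields $\lambda_m\le2(1+\ln m)\beta/m$.

**(b)** Laplacians annihilate constants, so we may assume that $\sum_ux_u=0$ and $\|x_u\|^2=\omega_u$. Let $j=\lfloor m/b\rfloor$. Row $u$ of $(\mathcal L_p-\mathcal L)X$ is a signed sum of the $e_u\le b$ vectors $x_u-x_v$ with $\{u,v\}\in\mathcal P$. By Cauchy–Schwarz,
$$F(\mathcal P)\le\sum_u\ \sum_{v:\{u,v\}\in\mathcal P}2b(\omega_u+\omega_v)=4b\sum_ue_u\omega_u .$$
Since $e_u\le b$ and $\sum_ue_u\le4jb$, the last sum is at most $4b\sum_{i\le j}\omega_i$. Thus $F\le16\alpha$.

For the lower bound, call $u$ a center if $u\le j$ and $\omega_u>0$. For a center $u$, the numbers $a_v=\langle x_u-x_v,x_u\rangle/\sqrt{\omega_u}$ with $v\ne u$ sum to $n\sqrt{\omega_u}$. Keep the $b$ largest and discard the negative ones. Then keep either the neighbors or the non-neighbors of $u$, whichever have the larger sum. This leaves a set $T_u$ of at most $b$ vertices, with nonnegative $a_v$ summing to at least $b\sqrt{\omega_u}/2$.

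Activate each center independently with probability $1/2$. Flip $\{u,v\}$ whenever $u$ is active and $v\in T_u$ is not. This uses at most $jb\le m$ flips. The row of an active center involves only its own flips, which all have the same sign. Given that $u$ is active, the expected norm of its row is therefore at least $b\sqrt{\omega_u}/4$. By Jensen's inequality, the expected damage is at least $\alpha/32$.

**(c)** Write $g(s)=\sum_jc_js^j$. Applying Theorem 2(a) to each power gives
$$\sqrt{F(\mathcal P)}\le\sum_{j\ge1}|c_j|\sqrt{8(j+1)\,\nu(m)} .$$

For the lower bound, let $H$ be a star with $t\ge2$ leaves. On vectors that are constant on the leaves, $S_H$ has eigenvalues $1$ and $\mu_t=\frac1{t+1}-\frac12$. The polynomial $g-g(1)$ has at most $\deg g-1$ roots other than 1. Hence some $t\in\{2,\dots,\deg g+1\}$ has $g(\mu_t)\ne g(1)$.

Let $w$ be the corresponding unit eigenvector. It is not constant, because it is orthogonal to $\psi_H$. It is not orthogonal to $\mathbf 1$, because $\mathbf 1$ lies in the span of $w$ and $\psi_H$ and is not a multiple of $\psi_H$. The average of $ww^T$ over all relabelings of $H$ thus acts as a positive scalar on $\mathbf 1$ and as a positive scalar on $\mathbf 1^\perp$. Let $\zeta>0$ be the smaller of these.

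Run Algorithm 1 with this star, labeling each group uniformly at random. On a group, $Y_1-Y_0=(g(S_H)-g(1)I)X$. Hence
$$\mathbb E\|Y_0-Y_1\|_F^2\ge\zeta\,\big(g(\mu_t)-g(1)\big)^2\sum_{u\in U}K_{uu},$$
and Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

**(a)** Write $\Lambda=\Lambda(2mL^2)$ and put $y_u=\psi_u(h_u-1/L)_+$. By Lemma 1, $\sum_ud_uh_u\le2mL$. Hence the support of $y$ has volume at most $2mL^2$, and
$$\|f-y\|^2=\sum_ud_u\min\{h_u,1/L\}^2\le2m .$$
The form $f^T(I-S)f$ equals the sum of $(h_u-h_v)^2$ over the edges, and truncation does not increase this sum. So $\Lambda\|y\|^2\le8m$, and
$$\|f\|^2\le16m/\Lambda+4m\le20m/\Lambda .$$
Lemma 3 gives the claim.

**(b)** For a random matrix, write $\|Y\|_*=(\mathbb E\|Y\|_F^2)^{1/2}$. Each layer is nonexpansive in this norm. Put $\xi=m\tau/\operatorname{vol}\mathcal G$. If $\xi\ge1$, then $F\le4\operatorname{tr}K=4\nu(m\tau)$.

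Otherwise, (1) gives $\xi\operatorname{tr}K\le\nu(m\tau)$. Let $l=\lceil\frac\tau2\ln(1/\xi)\rceil$, so that
$$\rho^{2l}\le\xi,\qquad l\le\tau\big(1+\ln\xi^{-1/2}\big)\le\tau\xi^{-1/2}.$$

*Depth $L\le l$.* Split $f$ into its components along $\psi$ and orthogonal to $\psi$. By Lemma 1,
$$\|f\|^2\le\frac{(2mL)^2}{\operatorname{vol}\mathcal G}+8m\tau\le12m\tau .$$
Lemma 3 and (1) give $F\le168\,\nu(m\tau)$.

*Depth $L>l$.* Let $\Pi$ be the orthogonal projection onto $\psi$. By homogeneity, $\Psi_j(\psi a)=\psi\,\Psi_j(a)$ for every row vector $a$. Hence, for $Y=X^{(j-1)}$,
$$\|(I-\Pi)\Psi_j(SY)\|_*\le\|\Psi_j(SY)-\Psi_j(\Pi Y)\|_*\le\rho\,\|(I-\Pi)Y\|_* .$$
Writing $\Pi X^{(l)}=\psi a$, we obtain
$$\|X^{(l)}-\psi a\|_*^2\le\xi\operatorname{tr}K,\qquad\mathbb E\|a\|^2\le\operatorname{tr}K/\operatorname{vol}\mathcal G .$$

Let $a'=\Psi_L\circ\dots\circ\Psi_{l+1}(a)$, so that $\mathbb E\|a'\|^2\le\mathbb E\|a\|^2$. The remaining layers send $\psi a$ to $\psi a'$ on the clean graph, and $\psi_pa$ to $\psi_pa'$ on the perturbed graph. Using nonexpansiveness, (2) and the previous case,
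$$\begin{aligned}
\sqrt F&\le\|X^{(l)}-\psi a\|_*+\|(\psi-\psi_p)a'\|_*+\|\psi_pa-X_p^{(l)}\|_*\\
&\le2\|X^{(l)}-\psi a\|_*+2\sqrt{2m\operatorname{tr}K/\operatorname{vol}\mathcal G}+\|X^{(l)}-X_p^{(l)}\|_*\\
&\le\big(2+2\sqrt2+\sqrt{168}\big)\sqrt{\nu(m\tau)} .
\end{aligned}$$
The square of the constant is less than 320. ∎

### A.5 Proof of Theorem 4

Let $X=xa$, where $x\ge0$ is a deterministic column vector. By homogeneity, the output is $S^Lx\,\phi(a)$. Up to a fixed positive factor, the damage is then $\|(S^L-S_p^L)x\|^2$. It therefore suffices to treat SGC with a nonnegative scalar signal.

Take $c=1/3000$, and set $\theta=1/(2L)$ and $\eta=1/(648L)$. Let $\delta$ be given by the hypothesis, and let $B$ be an instance of size $N$. All $o(\cdot)$ terms refer to $N\to\infty$ with $L$ and $\delta$ fixed. Instances of bounded size are solved by enumeration.

**Construction.** Join two copies of $B$ by a weak link:
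$$B'=\begin{pmatrix}(1-\theta)B&\theta I\\ \theta I&(1-\theta)B\end{pmatrix}.$$

We convert $B'$ into a simple graph using classical point–line incidence matrices. Choose a prime $q\in[N^2,2N^2]$. For $t\in\mathbb F_q$, let $C_t$ be the symmetric 0/1 matrix indexed by $\mathbb F_q^2$ whose entry at $((y,z),(y',z'))$ is 1 exactly when $z+z'+yy'=t$. Its row sums are $q$. Counting common neighbors gives
$$C_t^2=qI+J-I_q\otimes J_q ,$$
and therefore $\|C_t-J/q\|\le\sqrt q$.

Replace each of the $2N$ indices by a *cloud*, a copy of $\mathbb F_q^2$. Let $\tilde A$ be the matrix whose block $(i,j)$ is $\sum_{t=1}^{\lfloor qB'_{ij}\rfloor}C_t$, with all diagonal entries then set to 1. It is a symmetric 0/1 matrix, so it defines a simple graph. All $d_u$ lie in $[q^2-2Nq,\ q^2+1]$. Summing the norms of the blockwise errors along a row gives
$$\|\tilde A-B'\otimes J\|\le q^{3/2}+2Nq+1=o(q^2). \tag{4}$$
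In particular, $\|S-B'\otimes J/q^2\|=o(1)$.

Let $x$ be the indicator of the clouds in the first copy. Put
$$n_0=\delta Nq^2,\qquad m=\lceil n_0q^2/L\rceil .$$
For large $N$ we have $m\ge3\Delta$.

**Yes case.** Let $R$ be the union of the clouds of $T$ in the first copy, so that $|R|=n_0$. At most $(\eta+\theta)n_0q^2\le m$ edges leave $R$. Delete them.

The restriction $\psi_R$ of $\psi_p$ to $R$ is now fixed by $S_p$. It satisfies $\|\psi_R\|^2\ge(1-1/L-o(1))n_0q^2$. The norm of $S_p^Lx$ on $R$ is therefore at least
$$\frac{\psi_R^Tx}{\|\psi_R\|}\ge\frac{\|\psi_R\|}{\sqrt\Delta}\ge0.94\sqrt{n_0}.$$

On the first copy, the vector $(B'\otimes J/q^2)^Lx$ is constant, with value $\frac12+\frac12(1-1/L)^L<0.685$. Since $\|x\|^2=n_0/\delta$, (4) shows that the norm of $S^Lx$ on $R$ is at most $0.69\sqrt{n_0}$ for large $N$. Hence
$$\mathrm{OPT}(m)\ge n_0/16. \tag{5}$$

**No case.** We first claim that
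$$z^TBz\le324\,\eta\delta N\qquad\text{whenever }z\in[0,1]^N\text{ and }\textstyle\sum_iz_i\le3\delta N .$$
Such a $z$ is a convex combination of indicators of sets of size at most $3\delta N$. So $z^TBz\le\mathbf 1_Z^TB\mathbf 1_Z$ for some set $Z$ with $|Z|\le6\delta N$. Split $Z$ into at most 18 parts of size at most $\delta N/2$. Any two parts lie in a common set of size $\delta N$. Each of the at most 324 ordered pairs of parts thus contributes at most $\eta\delta N$, which proves the claim.

Now take any perturbation of size at most $m$, and let $f$ and $h$ be as in Appendix A.1. By Lemma 1, $h\in[0,1]^n$ and
$$\sum_uh_u\le2mL/\min_ud_u\le3n_0 .$$
Let $z=(z^{(1)},z^{(2)})$ be the vector of averages of $h$ over the clouds. Its entries lie in $[0,1]$ and sum to at most $3\delta N$. By the claim,
$$z^TB'z\le648\,\eta\delta N+2\theta\langle z^{(1)},z^{(2)}\rangle\le\frac{5\delta N}{2L}.$$
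By (4), for large $N$ and uniformly over the perturbation,
$$f^TSf=h^T\tilde Ah\le q^4z^TB'z+o(q^2n_0)\le3m .$$
Adding the bound $f^T(I-S)f\le8m$ of Lemma 1 gives $\|f\|^2\le11m$. Since $K_{uu}\le1$, Lemma 3 yields
$$\mathrm{OPT}(m)\le4\,\nu(40m)\le\frac{160m}{\min_ud_u}\le\frac{161\,n_0}{L}. \tag{6}$$

**Conclusion.** The bounds (5) and (6) differ by the factor $L/2576>cL$. The construction takes polynomial time, and the damage of a given perturbation can be evaluated to the required accuracy in polynomial time. Either kind of approximation algorithm would therefore distinguish the two cases.

Finally, $B=I$ is a Yes instance, and in this construction $\nu(m)\le(1+o(1))n_0/L$. Thus (5) gives the unconditional examples with $\mathrm{OPT}(m)\ge cL\,\nu(m)$ announced in Section 5. ∎
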